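# The Long-Run Minimax Divergence of Distribution-Aware Entity Collection from Short-Lived Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distribution-aware entity collection admits and blocks crowd workers so that the collected entities follow an expected distribution Ψ in Kullback-Leibler (KL) divergence. Most workers leave early, so the cost of evaluating newcomers never fades. We determine what this costs in the long run when workers are independent draws from an unknown population and every submitted entity is kept. Suppose that a hidden team, forming a fraction β of the workers and offering Λ entities per arriving worker, jointly produces Ψ. Its members sample independently from their own distributions, while the other workers are arbitrary, and the mean number of entities per worker is finite. We give a parameter-free blocking rule whose limiting divergence is almost surely at most ln(1+(1−β)/Λ), for any number of attribute values. If Ψ has a zero entry, this value is exactly minimax, and the worst case is that all other workers are obvious spammers. For a fixed Ψ with positive entries, the minimax value given Λ is (1+o(1))/(4Λ) as Λ→∞. The first bound fails for every Rényi divergence of order greater than one.

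**Index Terms**—Crowdsourcing, entity collection, worker selection, minimax divergence, random walk

## 1 INTRODUCTION

Crowdsourced entity collection fills a database with entities supplied by human workers [1]. Fan et al. [2] added a distribution requirement: the attribute values of the entities should be close, in KL divergence, to an expected distribution Ψ. Their framework estimates each worker's distribution from her history and blocks the workers who do not help. They proved that the selection step is NP-complete and evaluated the framework experimentally, without bounding the divergence that it reaches.

Their data also show that workers are short-lived. In the movie dataset, one worker supplied 1,250 entities, but 68 percent supplied fewer than 30. A long collection must therefore keep recruiting strangers, and the entities used to evaluate them enter the collection. This raises the following question. *If some part of the crowd could produce Ψ, how close to Ψ can a requester get by blocking alone?*

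One obstacle is easy to quantify. If all other workers are spammers who submit an unwanted value, each of them adds one bad entity before she can be blocked. Two further obstacles look more serious. First, a slightly biased worker may contribute many entities before her bias shows. Second, the useful workers may be strongly biased too, and match Ψ only when pooled. We prove that together they never cost more than the spammers do.

Let β be the fraction of useful workers, and let Λ be the mean number of entities they offer per arriving worker. In the model of Section 2, our results are as follows.

1. We design an account rule under which no worker causes more than one unit of expected loss, while an independently sampling worker yields a gain governed by a geometric mean. The proof rests on an inequality for the expected maximum of a random walk (see Section 3).
2. Without knowing the crowd, the rule achieves long-run divergence $\kappa=\ln(1+(1-\beta)/\Lambda)$. For a fixed positive Ψ, a stricter variant achieves $(1+o(1))/(4\Lambda)$ as $\Lambda\to\infty$. We also give bounds when the useful workers do not match Ψ, and for finite collections when upper bounds on κ and on the entities per worker are known (see Section 4).
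3. No policy can guarantee less than κ when Ψ has a zero entry, and the constant 1/4 is optimal for positive Ψ. When the other workers are arbitrary, KL is the strongest Rényi divergence for which the bound κ holds (see Section 5).

## 2 OVERVIEW OF THE PROBLEM

Section 2.1 gives the crowd model, and Section 2.2 gives the algorithm. Logarithms are natural, $x^+=\max(x,0)$, and $0^0=1$.

### 2.1 Crowd Model with Short-Lived Workers

The attribute values are $1,\dots,n$, where $n\ge2$. Fix the expected distribution $\Psi=(\psi_i)$, and write

$$K(\Phi)=D_{KL}(\Psi\|\Phi)=\sum_{i:\psi_i>0}\psi_i\ln(\psi_i/\phi_i).$$

**Definition 1 (Crowd).** A worker is a random sequence $X_1,\dots,X_L$ of attribute values, whose length satisfies $L\ge1$ and $\mathbb EL<\infty$. A crowd is an unlimited supply of independent and identically distributed (i.i.d.) workers.

**Definition 2 (Team).** A team is a hidden event $T$ concerning a worker, with *share* $\beta=\Pr(T)>0$. Each member has a distribution $P=(p_i)$, and given $(P,L)$ her values are i.i.d. from $P$. The *yield* and the *pooled distribution* of the team are

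$$\Lambda=\mathbb E[L\,\mathbf 1_T],\qquad \Phi^T=\mathbb E[LP\,\mathbf 1_T]/\Lambda .$$

The team *matches* Ψ if $\Phi^T=\Psi$. Workers not in the team are *outsiders*. We put

$$\kappa=\ln\Big(1+\frac{1-\beta}{\Lambda}\Big).$$

The bias $P$ and the length $L$ may depend on each other, and the values of an outsider may have any joint law. A worker of [2] who stays for finitely many time points has the form of a member once her empty answers are deleted. The distribution $\Phi^T$ is the population version of their Equation (9). We count every submission and do not model duplicate removal.

**Definition 3 (Policy).** A policy repeatedly asks a new or earlier worker for her next entity, if she has one. It may randomize, it observes only the replies, and it keeps every entity. Let $\Phi_k$ be the distribution of the first $k$ entities. The policy *achieves* $c$ if $\limsup_kK(\Phi_k)\le c$ almost surely.

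**Example 1.** Restaurants lie in South, North, Center or Outside, and $\Psi=(\frac13,\frac13,\frac13,0)$. One worker in ten is a local who offers 200 restaurants from a single region, with the three wanted regions equally likely. Every local has infinite divergence from Ψ, yet the locals form a matching team with $\Lambda=20$. Here $\kappa\approx0.044$.

### 2.2 An Account-Based Blocking Framework

Algorithm 1 serves one worker at a time. An entity costs her one unit and earns her the *price* $g_i$ of its value. If her balance becomes negative, she is blocked with probability proportional to the overdraft, and otherwise the overdraft is forgiven. The constant of proportionality is set by a *fine* $h$.

**Algorithm 1.** ACCOUNT (Ψ)

1. **for** each new worker **do**
2. &emsp;**if** some value with $\psi_i>0$ is still missing **then** take one entity and go to the next worker;
3. &emsp;$\Phi\leftarrow$ the distribution collected so far;
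4. &emsp;$g_i\leftarrow\psi_i/\phi_i$ for all $i$, with $g_i=0$ if $\psi_i=0$;
5. &emsp;$h\leftarrow1$ (LENIENT) or $h\leftarrow1-\min_ig_i$ (STRICT); $b\leftarrow0$;
6. &emsp;**while** she is not blocked and has an entity **do**
7. &emsp;&emsp;collect it, and let $i$ be its value; $b\leftarrow b+g_i-1$;
8. &emsp;&emsp;**if** $b<0$ **then** block her with probability $-b/h$, and set $b\leftarrow0$.

If STRICT obtains $h=0$, no overdraft can occur, and we reset $h=1$. Neither variant estimates the distribution of any worker.

**Example 2.** In Example 1, let $\Phi=(\frac12,\frac14,\frac16,\frac1{12})$, so that $g=(\frac23,\frac43,2,0)$ and $h=1$. A worker who submits North, South, South has balances $\frac13,0,-\frac13$. She is then blocked with probability $\frac13$.

## 3 ANALYSIS OF A SINGLE WORKER

Throughout this section, fix any prices $g\in[0,\infty)^n$ and any fine $h>0$ with $h\ge1-\min_ig_i$. Every overdraft is then at most $h$. Let τ be the number of entities taken from a worker, and define her *surplus* as

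$$Z=\sum_{t=1}^{\tau}(g_{X_t}-1).$$

We bound the surplus of an arbitrary worker in Section 3.1, analyze a member in Section 3.2, and average over the crowd in Section 3.3.

### 3.1 The Loss Caused by Any Worker

**Lemma 1.** *For every fixed sequence of values, $\mathbb EZ\ge-h$.*

**Proof.** Let $d_t\ge0$ be the overdraft at step $t$. The final balance $Z+\sum_{t\le\tau}d_t$ is nonnegative. A worker is blocked at most once, so

$$\mathbb E\sum_{t\le\tau}d_t=h\sum_t\Pr(\text{blocked at step }t)\le h.\qquad\square$$

### 3.2 The Survival of a Member

For a distribution $P$, put

$$\theta=\sum_ip_i(g_i-1),\qquad v=\sum_ip_i(g_i-1)^2,\qquad G=\prod_ig_i^{p_i}.$$

Let $\xi_1,\xi_2,\dots$ be the prices of an infinite i.i.d. sample from $P$, and let

$$W=\sup_{t\ge0}\sum_{l=1}^t(1-\xi_l).$$

**Lemma 2.** *If $\theta>0$, then $\mathbb EW^2<\infty$, and the infinite sample is never blocked with probability*

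$$\pi=\frac1{1+\mathbb EW/h}.$$

**Proof.** Run the account while ignoring blocking. By induction, the overdrafts up to step $t$ sum to $\max_{0\le s\le t}\sum_{l\le s}(1-\xi_l)$. Hence $W$ is the sum of all overdrafts. Since $\theta>0$, there are almost surely finitely many.

After each overdraft the account restarts from zero. So the probability $q$ of a first overdraft is less than 1, and the number of overdrafts is geometric. Each is at most $h$, which gives $\mathbb EW^2<\infty$.

Let $a$ be the expected size of the first overdraft, counted as zero if there is none. Restarting gives

$$\mathbb EW=a+q\,\mathbb EW,\qquad \pi=(1-q)+(q-a/h)\pi .$$

Solving these equations yields the formula. □

The next lemma bounds $\mathbb EW$. Part (a) is the central inequality of this paper. Part (b) is a weak form of Kingman's bound [3].

**Lemma 3.** *(a) If $G>1$, then $\theta>0$ and $1+\mathbb EW\le\theta/(G-1)$. (b) If $\theta>0$, then $\mathbb EW\le v/(2\theta)$.*

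**Proof.** We use Lindley's identity [4], which follows by splitting off the first step: if ξ is a copy of $\xi_1$ independent of $W$, then $(W+1-\xi)^+$ has the law of $W$.

For (b), this gives $\mathbb EW^2\le\mathbb E(W+1-\xi)^2=\mathbb EW^2-2\theta\,\mathbb EW+v$.

For (a), the inequality of arithmetic and geometric means (AM-GM) gives $\theta\ge G-1>0$. Also $\xi>0$ almost surely. Fix $w\ge0$ and put $y=1+w$. For $x>0$, let $w'=(y-x)^+$ and

$$f(x)=x-G+\frac G2\,(w^2-w'^2)-(G-1)w'-Gy\ln\frac xG .$$

We claim that $f\ge0$. On $(0,y)$ we have

$$f'(x)=G\Big(1+y-x-\frac yx\Big)=\frac{G(x-1)(y-x)}x .$$

So the minimum on $(0,y]$ is $f(1)=y(G\ln G-G+1)\ge0$. For $x\ge y$ we have $w'=0$. Since $x-Gy\ln(x/G)$ is smallest at $x=Gy$,

$$f(x)\ge G\big[w+w^2/2-(1+w)\ln(1+w)\big].$$

The bracket vanishes at $w=0$ and has derivative $w-\ln(1+w)\ge0$. This proves the claim.

Now substitute $w=W$ and $x=\xi$, and take expectations. The quadratic terms cancel by Lindley's identity. The logarithmic term vanishes by independence and the definition of $G$. What remains is

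$$1+\theta-G-(G-1)\,\mathbb EW\ge0,$$

which is (a). □

### 3.3 The Mean Surplus of the Crowd

Let $B$ be the expected surplus of a new worker. For a team $T$, let $\bar\theta$, $\bar v$ and $\bar G$ be the values of θ, $v$ and $G$ at $P=\Phi^T$.

**Lemma 4.** *(a) If $h=1$, then $B\ge\Lambda(\bar G-e^\kappa)$. (b) If $\bar\theta>0$, then*

$$B\ge h(\Lambda R-1),\qquad\text{where } R=\frac{2\bar\theta^2}{2h\bar\theta+\bar v}.$$

**Proof.** Condition on a member's $(P,L)$. Wald's identity gives $\mathbb EZ=\theta\,\mathbb E\tau$. We have $\mathbb E\tau\le L$, and also $\mathbb E\tau\ge L\pi$ when $\theta>0$. Write $\mathbb E_*$ for expectation over workers reweighted by $L\mathbf 1_T/\Lambda$, so that $\mathbb E_*P=\Phi^T$.

(a) Every member satisfies

$$\mathbb EZ\ge L(G-1).\tag{1}$$

For $G>1$, this follows from Lemmas 2 and 3(a). For $G\le1$, it follows from $\theta\,\mathbb E\tau\ge(G-1)\mathbb E\tau\ge(G-1)L$. Jensen's inequality gives $\mathbb E_*G\ge\bar G$. Applying (1) to members and Lemma 1 to outsiders, we get

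$$B\ge\Lambda(\bar G-1)-(1-\beta)=\Lambda(\bar G-e^\kappa).$$

(b) By Lemmas 2 and 3(b), a member with $\theta>0$ has $\mathbb EZ\ge2hL\theta^2/(2h\theta+v)$. By Lemma 1, all other workers together contribute at least $-h$ to $B$. Let $u=\mathbb E_*\theta^+$. The Cauchy-Schwarz inequality gives

$$\mathbb E_*\Big[\frac{\theta^2}{2h\theta+v};\ \theta>0\Big]\ge\frac{u^2}{2hu+\bar v}.$$

The right side increases with $u$, and $u\ge\bar\theta$. □

## 4 GUARANTEES FOR THE COLLECTED DISTRIBUTION

Section 4.1 proves the main bound. Section 4.2 treats non-matching teams and positive targets, and Section 4.3 treats finite collections.

### 4.1 The Main Bound

**Theorem 1.** *If the crowd has a team that matches Ψ, with share β and yield Λ, then LENIENT achieves $\kappa=\ln(1+(1-\beta)/\Lambda)$.*

The proof uses a stochastic approximation argument to show that a positive mean surplus drives the divergence down. Write $B(\Phi)$ for the mean surplus under the prices and fine that Algorithm 1 chooses at Φ.

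**Lemma 5.** *Suppose that some team has $K(\Phi^T)<\infty$. Let $c\ge0$, and suppose that*

$$\inf\{B(\Phi):c+\delta\le K(\Phi)<\infty\}>0\quad\text{for every }\delta>0.$$

*Then Algorithm 1 achieves $c$.*

**Proof.** After $j$ workers, let $N_j$ be the number of entities, $N_{j,i}$ the number with value $i$, and $K_j$ the divergence. Let $B_j$ be the mean surplus of the next worker.

If $\psi_i>0$, then $\phi_i^T>0$, and so $\Pr(X_1=i)>0$. Every worker's first entity is collected. By the strong law of large numbers, there is therefore a constant $C$ such that almost surely, for all large $j$,

$$j\le N_j\le Cj,\qquad N_{j,i}\ge j/C\quad\text{whenever }\psi_i>0.\tag{2}$$

Under (2), all prices are at most $C^2$. Let worker $j+1$ have length $L_{j+1}$ and surplus $Z_{j+1}$. Let her contribute $\Delta_i$ entities of value $i$, and τ in total. From $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, we obtain

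$$K_{j+1}-K_j=\ln\Big(1+\frac\tau{N_j}\Big)-\sum_{\psi_i>0}\psi_i\ln\Big(1+\frac{\Delta_i}{N_{j,i}}\Big)\le-\frac{Z_{j+1}}{N_j}+\frac{C^2L_{j+1}^2}{j^2}.\tag{3}$$

Moreover, the divergence never exceeds $K_j+L_{j+1}/j$ during her stay.

The condition $\mathbb EL<\infty$ implies that

$$L_j/j\to0\ \text{ a.s.},\qquad\sum_j\frac{\mathbb E[L^2;L\le j]}{j^2}<\infty,\qquad\mathbb E[L;L>j]\to0.$$

Hence the last terms in (3) are almost surely summable. Let $Z'_{j+1}$ equal $Z_{j+1}$ when (2) holds and $L_{j+1}\le j$, and zero otherwise. Then

$$\sum_j\frac{Z'_{j+1}-\mathbb E[Z'_{j+1}\mid\text{past}]}{N_j}$$

is a martingale with bounded second moments, so it converges almost surely. For large $j$ we have $Z'_{j+1}=Z_{j+1}$ and $\mathbb E[Z'_{j+1}\mid\text{past}]=B_j+o(1)$. Thus, almost surely and for large $j$,

$$K_{j+1}\le K_j-\frac{B_j-o(1)}{N_j}+\zeta_j,\qquad\text{where }\sum_j\zeta_j\text{ converges}.$$

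Fix $\delta>0$. There is $b>0$ such that, for large $j$, $K_j\ge c+\delta$ implies $K_{j+1}\le K_j-b/j+\zeta_j$. Since $\sum1/j$ diverges, $K_j<c+\delta$ infinitely often. Let $r\le j$ be the last index with $K_r<c+\delta$. Then $r\to\infty$ with $j$, and if $r<j$,

$$K_j\le c+\delta+\frac{L_{r+1}}r+\sum_{l=r+1}^{j-1}\zeta_l=c+\delta+o(1).$$

The same bound holds during each stay, and δ is arbitrary. □

**Proof of Theorem 1.** We have $\bar G=\prod_ig_i^{\psi_i}=e^{K(\Phi)}$. Lemma 4(a) gives $B(\Phi)\ge\Lambda(e^{K(\Phi)}-e^\kappa)$, so Lemma 5 applies with $c=\kappa$. □

### 4.2 Non-Matching Teams and Positive Targets

The algorithm also competes with teams that cannot produce Ψ.

**Theorem 2.** *Let $T$ be any team, and let $\gamma=\min\{\phi_i^T:\psi_i>0\}$. If $2\gamma\Lambda>1$, then both variants achieve*

$$K(\Phi^T)-\ln\Big(1-\frac1{\sqrt{2\gamma\Lambda}}\Big).$$

**Proof.** Let $K(\Phi^T)<K(\Phi)<\infty$. By AM-GM,

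$$1+\bar\theta=\sum_{\psi_i>0}\psi_i\,\frac{\phi_i^T}{\phi_i}\ge e^{K(\Phi)-K(\Phi^T)}>1.$$

Each price is at most $(1+\bar\theta)/\gamma$. Since $h\le1$,

$$2h\bar\theta+\bar v\le\sum_i\phi_i^Tg_i^2-1\le(1+\bar\theta)^2/\gamma.$$

Therefore

$$R\ge2\gamma\big(1-e^{K(\Phi^T)-K(\Phi)}\big)^2.\tag{4}$$

In both variants, $h\ge\sum_i\phi_i(1-g_i)^+=\|\Phi-\Psi\|_1/2$. As $K$ is continuous at Ψ, the fine is bounded away from zero on every set $\{K\ge\delta\}$ with $\delta>0$. Lemma 4(b) and (4) now give the hypothesis of Lemma 5. □

**Theorem 3.** *Let Ψ have positive entries, and let $\eta>0$. There is $\Lambda_0=\Lambda_0(\Psi,\eta)$ such that STRICT achieves $(1+\eta)/(4\Lambda)$ on every crowd with a matching team of yield $\Lambda\ge\Lambda_0$.*

**Proof.** For a matching team, $R$ depends only on Ψ and Φ, and

$$\bar\theta=\sum_i\frac{(\psi_i-\phi_i)^2}{\phi_i},\qquad\bar v=\sum_i\frac{\psi_i(\psi_i-\phi_i)^2}{\phi_i^2}.$$

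As $\Phi\to\Psi$, we have $h\to0$, and both $\bar\theta$ and $\bar v$ equal $(2+o(1))K(\Phi)$. Thus $R/K\to4$. Choose $K_0>0$ such that $R\ge4K/(1+\eta)$ whenever $0<K\le K_0$. By (4), if Λ is large enough, then $\Lambda R\ge2$ whenever $K\ge K_0$. Lemmas 4(b) and 5 complete the proof, with the lower bound on $h$ from Theorem 2. □

### 4.3 A Finite Collection

If lengths are bounded and an upper bound on κ is known, rescaled prices give an explicit rate. Let $N_i$ now denote one plus the number of collected entities of value $i$. We evaluate the add-one distribution $\tilde\Phi_k=(N_i/(k+n))_i$, because $K(\Phi_k)$ can be infinite with positive probability. Put

$$\Gamma(N)=\prod_{\psi_i>0}(N_i/\psi_i)^{\psi_i}.$$

**Theorem 4.** *Suppose that $L\le M$ for all workers, and that some matching team has $\kappa\le c$. Serve every worker by lines 6–8, starting from balance zero, with fine 1 and prices fixed on her arrival as*

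$$g_i=e^c\,\Gamma(N+M\mathbf 1)\,\frac{\psi_i}{N_i+M}.$$

*Then for every $k\ge1$,*

$$\mathbb EK(\tilde\Phi_k)\le c+\frac{6nM^3(1+\ln k)}{\Lambda k}.$$

**Proof.** Let $Y=1/\Gamma(N)$ and $\rho=M\sum_i\psi_i/N_i$. Let $u$ be $M$ plus the number of collected entities. Primes denote values after the next worker, who contributes $\Delta_i$ entities of value $i$.

These prices have $\bar G=e^c$. Conditionally on the past, Lemma 4(a) thus gives $\mathbb E\sum_ig_i\Delta_i\ge\mathbb E\tau$. By AM-GM,

$$\frac{Y'}Y\le1-\sum_i\frac{\psi_i\Delta_i}{N_i+M},\qquad\Gamma(N+M\mathbf 1)\le\frac{1+\rho}Y .$$

Hence $\mathbb E[Y'-Y]\le-Y^2\,\mathbb E\tau/(e^c(1+\rho))$. Since $Y'\le Y$ and $\tau\le M\le u$,

$$\begin{aligned}\mathbb E[u'^2Y'-u^2Y]&\le\Big[(2u+M)Y-\frac{u^2Y^2}{e^c(1+\rho)}\Big]\mathbb E\tau\\&\le e^c(1+\rho)\Big(1+\frac M{2u}\Big)^2\mathbb E\tau\le e^c\Big(1+\frac{5M}{4u}+\frac{9\rho}4\Big)\mathbb E\tau.\end{aligned}\tag{5}$$

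The second step maximizes the quadratic in $Y$.

After $j$ workers, $u\ge j+1$. Also $N_i-1$ is at least a binomial variable with $j$ trials and success probability $\Pr(X_1=i)\ge\Lambda\psi_i/M$. The inequality $\mathbb E[1/(1+\mathrm{Bin}(j,p))]\le1/((j+1)p)$ gives $\mathbb E\rho\le nM^2/(\Lambda(j+1))$.

Sum (5) over workers until $u\ge k$ first holds. At that point fewer than $k$ entities have been collected, from fewer than $k$ workers. Initially $u^2Y\le M^2$, and $Y$ never increases. Put $C=nM^3/\Lambda$, which is at least $\max(n,M^2)$. The value $Y_k$ after $k$ entities then satisfies

$$k^2\,\mathbb EY_k\le M^2+e^c\Big[k+\Big(\frac{5M^2}4+\frac{9C}4\Big)(1+\ln k)\Big]\le e^c\,[k+5C(1+\ln k)].$$

Finally, $K(\tilde\Phi_k)=\ln((k+n)Y_k)$, and Jensen's inequality gives the theorem. □

## 5 OPTIMALITY OF THE GUARANTEES

Sections 5.1 and 5.2 match Theorems 1 and 3, and Section 5.3 considers stronger divergences. These results cover all policies, including those that know the law of the crowd or return to earlier workers. Workers are numbered in order of recruitment.

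### 5.1 Spammers

Let $H$ be the binary entropy function.

**Theorem 5.** *Take any team that matches Ψ, and let every outsider submit only a fixed value $i$ with $\psi_i<1$. Then every policy satisfies, almost surely,*

$$\liminf_kK(\Phi_k)\ge(1-\psi_i)\kappa-H(\psi_i).$$

**Proof.** The number $m$ of recruited workers tends to infinity with $k$. Each recruited outsider contributes at least one entity, so value $i$ occurs at least $(1-\beta+o(1))m$ times. All other values come from members, so they occur at most $(\Lambda+o(1))m$ times. Thus $1-\phi_i\le e^{-\kappa}+o(1)$. Merging all values other than $i$ cannot increase the divergence, and so

$$K(\Phi_k)\ge-H(\psi_i)-(1-\psi_i)\ln(1-\phi_i).\qquad\square$$

If $\psi_i=0$, Theorems 1 and 5 coincide. The minimax divergence is then exactly κ for every matching team, and no population of outsiders is worse than spammers. For uniform Ψ, the two bounds differ by at most $(\kappa+1+\ln n)/n$.

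### 5.2 Slightly Biased Outsiders

We first pass from $\Phi_k$ to its mean.

**Lemma 6.** *Let $F$ be a function on distributions whose sublevel sets are closed and convex. If $\limsup_kF(\Phi_k)\le c$ almost surely, then $F\le c$ at every limit point of $\mathbb E\Phi_k$.*

**Proof.** By compactness, the distance from $\Phi_k$ to $\{F\le c\}$ tends to zero almost surely. This distance is bounded and convex, so the distance from $\mathbb E\Phi_k$ tends to zero as well. □

**Theorem 6.** *Fix Ψ with positive entries. As $\Lambda\to\infty$, there are crowds with a matching team of yield Λ on which no policy achieves less than $(1-o(1))/(4\Lambda)$.*

**Proof.** Give all workers length $L=\lceil\Lambda^2\rceil$, and let $\beta=\Lambda/L$. Members sample from Ψ. Outsiders sample independently from a distribution $Q$ with $D_{KL}(Q\|\Psi)=1/\Lambda$.

Fix $k$, and let $\tau_j$ count the entities of worker $j$ among the first $k$. Let μ and ν be the laws of the policy's record up to that point, given that $j$ is a member and an outsider, respectively. Put $a_j=\mathbb E_\mu\tau_j$ and $b_j=\mathbb E_\nu\tau_j$. The chain rule gives $D_{KL}(\nu\|\mu)=b_j/\Lambda$, as in the usual bandit lower bound [5]. By the triangle inequality in $L^2$ and the comparison of Hellinger distance with KL divergence,

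$$(\sqrt{a_j}-\sqrt{b_j})^2\le\int\tau_j\,(\sqrt{d\mu}-\sqrt{d\nu})^2\le L\,D_{KL}(\nu\|\mu)=b_j/\beta.$$

So $\beta a_j\le(1+\sqrt\beta)^2b_j$. Wald's identity gives $\mathbb E\Phi_k=(1-f)\Psi+fQ$, where

$$f=\frac{(1-\beta)\sum_jb_j}{\sum_j(\beta a_j+(1-\beta)b_j)}\ge\frac{1-\sqrt\beta}2 .$$

The function $K((1-f)\Psi+fQ)$ increases with $f$. Since $\beta\to0$ and $Q\to\Psi$, a second-order expansion shows that its value at $f=(1-\sqrt\beta)/2$ is $(\frac14+o(1))D_{KL}(Q\|\Psi)$. Now apply Lemma 6. □

### 5.3 Stronger Divergences

The Rényi divergence of order α is

$$D_\alpha(\Psi\|\Phi)=\frac1{\alpha-1}\ln\sum_{\psi_i>0}\psi_i^\alpha\phi_i^{1-\alpha}.$$

It is nondecreasing in α, and its limit at $\alpha=1$ is the KL divergence [6]. Theorem 1 therefore holds for all orders $\alpha\le1$. It holds for no larger order.

**Theorem 7.** *For every $\alpha>1$, there are a distribution Ψ on three values and a crowd with a matching team such that no policy has $\limsup_kD_\alpha(\Psi\|\Phi_k)\le\kappa$ almost surely.*

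**Proof.** Put $r=1-1/\alpha$, and fix a positive integer $s$ with $s>(1-r)(s+1)$. For a large integer $L$, let $\epsilon=1/L$ and $u=(s+1)\epsilon/(1+\epsilon)$, and define

$$\lambda_0=\frac{1-(1-u)^r}r,\qquad\lambda_1=u+\frac{\epsilon^2}{1+\epsilon}\sum_{t=1}^s(1-t\epsilon)(s+1-t).$$

Up to $O(\epsilon^3)$, we have $\lambda_0-u=(1-r)(s+1)^2\epsilon^2/2$ and $\lambda_1-u=s(s+1)\epsilon^2/2$. We may thus fix $L>s+1$ and λ with $\lambda_0<\lambda<\lambda_1$. From now on, only a parameter $\delta>0$ tends to zero.

*Step 1 - The Crowd.* Let $\Psi=(1-\delta,\delta,0)$ and $\beta=1/2$, and give all workers length $L$. Members sample from Ψ, so $\kappa=\ln(1+\epsilon)$. For each $t\le s$, with probability $\delta(1-t\epsilon)$, an outsider submits $t-1$ ones, a two, and then threes. Otherwise she submits only threes. Measure surplus with the prices

$$g=(1+\lambda\delta)\,(1+\epsilon,\ 1-s\epsilon,\ 0).$$

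*Step 2 - No Stopping Rule Has Positive Mean Surplus.* Consider first the rule that continues until the first three or the end of the sequence. Up to $O(\delta^2)$, a member has mean surplus $1+L\delta(1+\epsilon)(\lambda-u)$, and an outsider has $-1-L\delta(1+\epsilon)(\lambda_1-u)$. Their average is

$$\tfrac12L\delta(1+\epsilon)(\lambda-\lambda_1)+O(\delta^2).\tag{6}$$

There are finitely many deterministic rules. For small δ, none that takes an entity exceeds (6) by more than $O(\delta^2)$, for the following reasons.

- Continuing after a three only loses surplus.
- Stopping early on a sequence of ones loses at least $\epsilon/2-O(\delta)$.
- Sequences with several twos have probability $O(\delta^2)$.
- Stopping at a first two in position $t\le s$ forfeits $\frac12\delta(L-t)\epsilon$ from members and saves $\frac12\delta(1-t\epsilon)$ from outsiders, up to $O(\delta^2)$. These amounts are equal.
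- Any other early stop after a two affects only members, whose further entities have positive mean surplus.

Since (6) is negative for small δ, every rule has mean surplus at most zero.

*Step 3 - From Rules to Policies.* Fix a policy's random choices and all workers except $j$. Whether the $t$-th entity of $j$ is among the first $k$ then depends only on her first $t-1$ values. So Step 2 applies to her. Summing over $j\le k$ shows that $\sum_ig_i\phi_i\le1$ for $\Phi=\mathbb E\Phi_k$, and hence for every limit point. Hölder's inequality gives

$$\sum_i\psi_ig_i^r\le e^{rD_\alpha(\Psi\|\Phi)}\Big(\sum_ig_i\phi_i\Big)^r.$$

Every limit point therefore satisfies

$$D_\alpha(\Psi\|\Phi)\ge\frac1r\ln\sum_i\psi_ig_i^r=\kappa+\delta(\lambda-\lambda_0)+O(\delta^2).$$

This exceeds κ for small δ, and Lemma 6 completes the proof. □

## 6 RELATED WORK

The closest study is that of Fan et al. [2], from which we take the objective, the sampling model of members, and blocking as the means of control. Later work collects representative data from a fixed set of sources. Nargesian et al. [7] meet prescribed group counts and discard excess items. Niss et al. [8] test whether the target is a mixture of the sources, and Borza et al. [9] select sources by Bayesian sampling. Agrawal and Devanur [10] and Berthet and Perchet [11] prove regret bounds for bandits with convex or concave objectives. In these settings a source can be sampled indefinitely, so the cost of learning it can be amortized. Here every worker leaves, and a positive divergence can persist.

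Unlimited supplies of sources appear in infinitely many-armed bandits [12], [13], and finite lifetimes appear in mortal bandits [14]. Those studies maximize a scalar reward, and express their bounds through the distribution of the arm means. The idea behind Theorem 5, that discarding a new arm costs at least one failure, is familiar from [12], [13]. Our upper bound shows that this count is exact in the worst case for a distributional objective. It holds for every length and without regularity assumptions on the biases, even when no individual worker is close to the target.

The algorithm also has antecedents. The prices $\psi_i/\phi_i$ are the gradient weights of proportional-fair scheduling, whose convergence Kushner and Whiting [15] analyzed by stochastic approximation. Resnick and Sami [16] used reputation accounts to cap the damage done by a rater, in the spirit of Lemma 1. The variable $W$ is the stationary waiting time of a queue with unit service times. Kingman [3] and Daley [17] bounded such waiting times by means and variances, and our proof extends Kingman's use of stationarity. We do not know an earlier statement of the geometric-mean bound in Lemma 3(a), which is what produces the exact value κ.

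## 7 CONCLUSION

We determined the long-run price of short-lived workers when a hidden team matches the expected distribution and every entity is kept. The minimax KL divergence is $\ln(1+(1-\beta)/\Lambda)$ when the target has a zero entry, and the same value is an upper bound for all targets. For a fixed positive target and a given large yield, it is $(1+o(1))/(4\Lambda)$. Both values are attained by account rules that know only the target.

Two questions remain open. The outsiders in Theorem 7 do not sample independently, and we do not know whether the bound κ extends to some order $\alpha>1$ when all workers do. We have also not determined the best dependence on $M$ in Theorem 4.
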